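# Statistical Compressed Sensing with Self-Learned Gaussian Models: MAP-EM Keeps at Most 2M Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In statistical compressed sensing, the Gaussian models of the decoder are learned from the measurements by a MAP-EM algorithm, which alternately decodes the signals and fits Gaussians to the decoded signals. This paper asks what that loop learns. With $M$ measurements per signal, every stable fixed point is shown to have a covariance of rank at most $2M$, for *any* signals, *any* sensing matrices and *any* sample size. If a floor $\varepsilon\,\mathrm{Id}$ is added to the covariance, the single-Gaussian iteration converges, and from almost every initialization all but $2M$ eigenvalues of the limit are at most $(M+1)(2M+1)\varepsilon$. The number $2M$ is optimal. Restoring a fraction $\beta<1$ of the posterior covariance only raises it to about $M+M/\sqrt{1-\beta}$. For Gaussian sensing matrices, in the large-sample limit, every stable fixed point nevertheless has exactly the true principal axes. With $\mathcal O(k)$ measurements and a suitable floor, its error in dimension $N$ is at most $\mathcal O(N/M)$ times the best $k$-term linear approximation error. As the floor vanishes, the error at the global optimum of the MAP criterion tends to infinity, unless the signals have dimension at most $M+1$.

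## I. Introduction

Statistical compressed sensing (SCS), introduced by Yu and Sapiro [21], reconstructs a collection of signals $x_i\in\mathbb R^N$ from measurements $y_i=\Phi_ix_i\in\mathbb R^M$, with $M<N$. For a known Gaussian model the optimal decoder is linear, and $\mathcal O(k)$ measurements give an average error comparable to that of the best $k$-term approximation. Known Gaussian mixture models (GMMs) are treated in [21], [17].

In applications the models are unknown. They are estimated in [21], following [22], by a MAP-EM algorithm: each signal is decoded with the current models, and each model is then replaced by the empirical mean and covariance of the decoded signals assigned to it. The decoder is thus trained on its own outputs, and the bounds for known models no longer apply. The present paper asks *how much of a covariance this loop can learn, and whether the performance bounds of SCS survive it.*

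MAP-EM omits the posterior covariance that exact EM [3] adds in its M-step. For missing data, the resulting bias is classical [2], [11]; see also [13]. Exact EM is applied to compressed measurements in [20], and is used to study priors retrained on reconstructions in [18]. It is shown here that the omission also limits the dimension of the learned model to $2M$. In particular, below the sampling rate $M/N=1/2$, the algorithm of [21] has no stable nonsingular model, however much data it is given.

For one centered Gaussian, MAP-EM is iteratively reweighted least squares for the log-det heuristic [4], [12]. There, accumulation points are known to be stationary, and limits of *global* minimizers have minimal rank as the smoothing vanishes [12], [7]. The bound obtained here holds at all *local* minimizers. Unlike rank bounds of Pataki type [15], it does not grow with the total number of measurements. The closest analogue concerns a single vector: stable fixed points of FOCUSS have at most $M$ nonzero entries [5]. To my knowledge, no such bound was known when the basis is learned as well.

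Section II sets up the iteration. Section III proves the rank bound and extends it to GMMs. Section IV shows that Gaussian sensing recovers the principal axes and attains the bound. Section V bounds the error of the learned decoder.

## II. The MAP-EM Iteration

### A. Setting

Let $(\Phi_i,y_i)_{1\le i\le I}$ be arbitrary data, where each $\Phi_i$ has at most $M$ rows, linearly independent, and $1\le M<N$. The index $i$ is dropped, and $E$ denotes the average over it. Let $\nu\ge0$ be the noise variance assumed by the decoder. For a model $\theta=(\mu,\Sigma)$, put
$$W=\Phi\Sigma\Phi^\top+\nu\,\mathrm{Id},\qquad R=\Phi^\top W^{-1}\Phi .$$
The MAP estimate and the posterior covariance are
$$\tilde x=\mu+\Sigma\Phi^\top W^{-1}(y-\Phi\mu),\qquad \Sigma_\eta=\Sigma-\Sigma R\Sigma .$$
Given $\varepsilon\ge0$ and $0\le\beta<1$, one iteration is $T(\theta)=(\mu^+,\Sigma^+)$, where
$$\mu^+=E\tilde x,\qquad \Sigma^+=E(\tilde x-\mu^+)(\tilde x-\mu^+)^\top+\beta E\Sigma_\eta+\varepsilon\,\mathrm{Id}.\tag{1}$$
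The algorithm of [21] has $\beta=\varepsilon=\nu=0$. That of [22] has $\beta=0$ and a floor $\varepsilon>0$. The parameter $\beta$ is a temperature, as in [19], and $\beta=1$ would give exact EM.

The map $T$ is rational on the open set where $\Sigma$ is symmetric and every $W$ is positive definite. Fixed points are understood to lie in this set and to have $\Sigma\succeq0$. Initializations have $\Sigma\succ0$. The eigenvalues of $\Sigma$ are denoted $s_1\ge\dots\ge s_N$.

**Definition 1.** A fixed point is *stable* if the Jacobian $T'$ has spectral radius at most 1 there, and *unstable* otherwise. It is *attracting* if the spectral radius is less than 1.

### B. Objective and Linearization

For $\Sigma\succ0$ define
$$F(\theta)=(1-\beta)\log\det\Sigma+\varepsilon\operatorname{Tr}\Sigma^{-1}+E\big[\beta\log\det W+(y-\Phi\mu)^\top W^{-1}(y-\Phi\mu)\big].$$
For $\beta=\varepsilon=0$, this is the joint MAP criterion of [21], written as a cost and optimized over the signals.

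Let $V$ be the range of $\Sigma\succeq0$, and define on $V$ the whitened quantities
$$u=\Sigma^{1/2}\Phi^\top W^{-1}(y-\Phi\mu),\qquad P=\Sigma^{1/2}R\Sigma^{1/2},\qquad Q=\mathrm{Id}-P .$$
Then $0\preceq P\preceq\mathrm{Id}$ and $\operatorname{rank}P\le M$. At a fixed point,
$$Eu=0,\qquad \mathrm{Id}=Euu^\top+\beta EQ+\varepsilon\Sigma^{-1}\quad\text{on }V.\tag{2}$$

**Lemma 1.**

(i) *If $\Sigma,\Sigma^+\succ0$ and $d=\mu^+-\mu$, then*
$$F(\theta)-F(T\theta)\ge \operatorname{Tr}(\Sigma^{-1}\Sigma^+)-\log\det(\Sigma^{-1}\Sigma^+)-N+d^\top\Sigma^{-1}d .\tag{3}$$

(ii) *At a fixed point, $T'$ preserves the space of perturbations $(\Sigma^{1/2}h,\Sigma^{1/2}H\Sigma^{1/2})$, with $h\in V$ and $H$ symmetric on $V$. On this space it is self-adjoint for the squared norm $2\|h\|^2+\|H\|_F^2$, with quadratic form*
$$q(h,H)=E\big[2(h+Hu)^\top Q(h+Hu)+\beta\operatorname{Tr}(QHQH)\big]\ge0.\tag{4}$$

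(iii) *The fixed points with $\Sigma\succ0$ are the critical points of $F$, and the Hessian there is $2\|h\|^2+\|H\|_F^2-q(h,H)$. In particular, every local minimizer of $F$ is a stable fixed point.*

*Proof.* (i) By continuity, assume $\nu>0$. The last term inside the average in $F$ is the minimum over $x$ of $(x-\mu)^\top\Sigma^{-1}(x-\mu)+\|y-\Phi x\|^2/\nu$, attained at $\tilde x$. Up to a constant,
$$\log\det W-\log\det\Sigma=\log\det(\Sigma^{-1}+\Phi^\top\Phi/\nu),$$
which is concave in $\Sigma^{-1}$ with gradient $\Sigma_\eta$. Hence $F(\theta')-F(\theta)\le G(\theta')-G(\theta)$, where
$$G(\theta')=\log\det\Sigma'+\operatorname{Tr}(\Sigma'^{-1}\Sigma^+)+(\mu^+-\mu')^\top\Sigma'^{-1}(\mu^+-\mu').$$
Take $\theta'=T\theta$.

(ii) Differentiation gives $\delta\tilde x=\Sigma^{1/2}v$ with $v=Q(h+Hu)$, and $\delta\Sigma_\eta=\Sigma^{1/2}QHQ\Sigma^{1/2}$. Since $Eu=0$, the Jacobian acts as
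$$(h,H)\mapsto\big(Ev,\;E[vu^\top+uv^\top+\beta QHQ]\big).$$
Its inner product with $(h',H')$ is the symmetric bilinear form associated with (4).

(iii) Direct calculation gives
$$\nabla_\mu F=-2\Sigma^{-1}d,\qquad \nabla_\Sigma F=\Sigma^{-1}(\Sigma-\Sigma^+-dd^\top)\Sigma^{-1}.\tag{5}$$
Differentiate once more at a fixed point and use (ii). ∎

### C. Convergence

The next proposition reduces the analysis to stable fixed points. Its proof adapts the Łojasiewicz argument [1] and the saddle avoidance argument [9], [14]. No novelty is claimed for it.

**Proposition 1.** *If $\varepsilon>0$, the iteration converges to a fixed point from every initialization. For every $\varepsilon\ge0$, the initializations from which it converges to an unstable fixed point form a Lebesgue null set.*

*Proof.* Let $\varepsilon>0$. After one step $\Sigma_t\succeq\varepsilon\,\mathrm{Id}$. Since $F_t=F(\theta_t)$ decreases and $\beta<1$, the matrices $\Sigma_t$ are bounded, and then so is $E\|\Phi\mu_t\|^2$. Translating $\mu$ along $\bigcap_i\ker\Phi_i$ changes neither $F$ nor $T\theta-\theta$, and modulo these translations the orbit lies in a compact set.

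With $\delta_t=\|\theta_{t+1}-\theta_t\|$, (3) and (5) therefore give $F_t-F_{t+1}\ge c\delta_t^2$ and $\|\nabla F(\theta_t)\|\le C\delta_t$. The Łojasiewicz inequality gives $(F_t-F_\infty)^\alpha\le C\|\nabla F(\theta_t)\|$ for some $\alpha\in(0,1)$ and all large $t$. Thus
$$\delta_t\le C\big[(F_t-F_\infty)^{1-\alpha}-(F_{t+1}-F_\infty)^{1-\alpha}\big],$$
which is summable. This proves the first claim.

Now let $p$ be an unstable fixed point. Split the parameter space as $\mathcal E^u\oplus\mathcal E^c$, according to the eigenvalues of $T'(p)$ of modulus $>1$ and $\le1$. Choose $a>b>1$ and norms in which $T'(p)$ stretches $\mathcal E^u$ by at least $a$ and $\mathcal E^c$ by at most $b$, and take the maximum of the two norms. On a small closed ball $U$ around $p$, the map $T-T'(p)$ has Lipschitz constant below $(a-b)/2$.

If the $\mathcal E^u$ component dominates the difference of two points of $U$, the same holds for their images, and that component grows by a factor of at least $(a+b)/2$. The closed set $Z$ of points whose orbits never leave $U$ thus meets each translate of $\mathcal E^u$ at most once. By Fubini's theorem, $Z$ is null.

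The interiors of countably many such balls cover the unstable fixed points. It remains to show that
$$Y=\{\theta:\ T^t\theta\in\operatorname{int}U\text{ for all }t\ge m\}$$
is null for all large $m$. Since $T^m$ is rational, its Jacobian has maximal rank almost everywhere. This rank is nonincreasing in $m$, so it equals some $\rho$ for all large $m$. It suffices to show that $Y$ is null near each $\theta\in Y$ at which $T^{2m}$ has rank $\rho$.

The map $T^m$ has constant rank $\rho$ on a neighborhood $O$ of $T^m\theta$. Shrinking $O$, write $T^m=\iota\circ\pi$ there, with $\pi$ a submersion onto an open subset of $\mathbb R^\rho$, and arrange that $O,TO,\dots,T^mO\subset U$. Then $\pi^{-1}(\iota^{-1}Z)\subset Z$, so $\iota^{-1}Z$ is null. Near $\theta$, the submersion $\pi\circ T^m$ maps $Y$ into this null set. ∎

## III. A Rank Bound for Arbitrary Sensing Matrices

### A. A Single Gaussian Model

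For an integer $k>M$, write $n=k-M$ and define
$$D_\beta(k)=(1-\beta)\,n(n-1)-(M-1)(M+2)-\frac{2\beta n}{k}.$$
In particular, $D_0(k)=k(k-2M-1)+2$.

**Theorem 1.** *At every stable fixed point of (1), and for every $k$ with $M<k\le N$ and $D_\beta(k)>0$,*
$$s_k\le\frac{2k(k-M)}{D_\beta(k)}\,\varepsilon.\tag{6}$$
*In particular, for $\beta=0$ and $2M<N$,*
$$s_{2M+1}\le(M+1)(2M+1)\,\varepsilon,$$
*so that $\operatorname{rank}\Sigma\le2M$ when $\varepsilon=0$.*

By Proposition 1, for $\varepsilon>0$ the algorithm converges to a limit satisfying (6) from almost every initialization. For $\varepsilon=0$, the bound holds from almost every initialization for which the algorithm converges to a fixed point.

The proof sums the second variation over a family of perturbations, a device familiar from minimal submanifolds [8]. The fixed-point equation then removes the data from the sum.

*Proof.* Assume $s_k>0$, as otherwise there is nothing to prove. Let $A$ be the orthogonal projector onto the span $U\subset V$ of the first $k$ eigenvectors of $\Sigma$. Put $w=Au$, $B=AQA|_U$ and $b=\operatorname{Tr}B$.

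Since $\operatorname{rank}P\le M$, the positive semidefinite matrix $B$ has the eigenvalue 1 with multiplicity at least $n$. Therefore
$$b\ge n,\qquad \operatorname{Tr}B^2\ge n.\tag{7}$$
Taking the trace of (2) over $U$ gives
$$E\|w\|^2=k-e-\beta Eb,\qquad\text{where } e=\varepsilon\sum_{m\le k}s_m^{-1}.\tag{8}$$

Let $(H_a)$ be an orthonormal basis of the traceless symmetric matrices on $U$. It has $k(k+1)/2-1$ elements. Over an orthonormal basis of all symmetric matrices, the sum of $HBH$ is $(b\,\mathrm{Id}+B)/2$, as one checks on the standard basis. Removing the element $\mathrm{Id}/\sqrt k$ leaves
$$\sum_aH_aBH_a=\frac b2\,\mathrm{Id}+\Big(\frac12-\frac1k\Big)B .$$
Insert this in (4), and use $k\ge2$, (7) and (8):
$$\begin{aligned}
\sum_a q(0,H_a)&=E\Big[b\|w\|^2+\Big(1-\frac2k\Big)w^\top Bw\Big]+\beta E\Big[\frac{b^2}2+\Big(\frac12-\frac1k\Big)\operatorname{Tr}B^2\Big]\\
&\ge n(k-e)+\beta E\Big[\frac{b^2}2-nb\Big]+\beta n\Big(\frac12-\frac1k\Big)\\
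&\ge n(k-e)-\frac{\beta n^2}2+\beta n\Big(\frac12-\frac1k\Big)\\
&=\Big(\frac{k(k+1)}2-1\Big)+\frac{D_\beta(k)}2-ne .
\end{aligned}\tag{9}$$
By stability and Lemma 1(ii), each $q(0,H_a)$ is at most 1. Hence $D_\beta(k)\le2ne\le2nk\varepsilon/s_k$. ∎

For fixed $\beta$, the largest $k$ with $D_\beta(k)\le0$ is
$$M+\frac{M}{\sqrt{1-\beta}}+\mathcal O(1).$$
Discarding any fixed fraction of the posterior covariance therefore limits the learned dimension to $\mathcal O(M)$.

The instability can be strong. For $\beta=\varepsilon=0$, (9) shows that at any nonsingular fixed point the Jacobian has an eigenvalue of at least
$$\frac{2N(N-M)}{(N-1)(N+2)}.$$
For $8\times8$ patches at sampling rate $1/4$, a setting used in [21], this exceeds $1.47$.

### B. Gaussian Mixture Models

With several models and $\beta=0$, the algorithm of [21], [22] assigns each signal to a model $j$ that minimizes
$$f_j=\log\det\Sigma_j+(y-\Phi\mu_j)^\top W_j^{-1}(y-\Phi\mu_j),$$
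and applies (1) within each class. Call a fixed point *regular* if all covariances are nonsingular, no class is empty, and no assignment is tied.

**Corollary 1.** *If some covariance of a regular fixed point violates (6), then that point has a neighborhood which almost every orbit starting in it leaves. If $\varepsilon=0$ and $2M<N$, this is true of every regular fixed point, and the criterion $E\min_jf_j$ has no local minimizer with nonsingular covariances.*

*Proof.* Near a regular fixed point the assignments are constant, so the iteration is a product of maps (1). By Theorem 1 its Jacobian has an eigenvalue of modulus greater than 1. The set $Z$ in the proof of Proposition 1 is then null.

At a local minimizer of $E\min_jf_j$, freeze an optimal assignment. The frozen criterion majorizes the original one and agrees with it at that point. Each nonempty class therefore locally minimizes its own $F$. This contradicts Lemma 1(iii) and Theorem 1. ∎

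### C. The Log-Det Heuristic

**Corollary 2.** *Let $\gamma>0$ and $2M<N$. Let $X\in\mathbb R^{N\times I}$ be a local minimizer of $\log\det(XX^\top+\gamma\,\mathrm{Id})$ subject to at most $M$ linear equations on each column. Then at most $2M$ eigenvalues of $XX^\top$ exceed $M(2M+3)\gamma$.*

*Proof.* Take $\beta=\nu=0$ and $\varepsilon=\gamma/I$, and freeze $\mu=\mu^+=0$. Lemma 1 holds with $h=0$, and the proof of Theorem 1 is unchanged.

Let $\Sigma=XX^\top/I+\varepsilon\,\mathrm{Id}$. The first-order conditions say that the columns of $X$ are the estimates $\tilde x$ for $\Sigma$. These estimates are feasible and continuous in $\Sigma$. So, for $\Sigma'$ near $\Sigma$,
$$F(\Sigma')=\log\det\Sigma'+\operatorname{Tr}\big(\Sigma'^{-1}T(\Sigma')\big)\ge\log\det T(\Sigma')+N\ge\log\det\Sigma+N=F(\Sigma).$$
Thus $\Sigma$ is stable, and Theorem 1 applies. ∎

This includes matrix completion with at most $M$ observed entries per column, in any pattern.

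## IV. The Learned Model with Gaussian Sensing Matrices

From now on $\nu=0$ and $y=\Phi x$, where $\Phi$ is an $M\times N$ standard Gaussian matrix drawn independently for each signal. The signals have mean $\mu_*$ and covariance $\Sigma_*$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The symbol $E$ now denotes expectation over $(x,\Phi)$, and $\varepsilon>0$ unless stated otherwise. Only the first two moments of $x$ enter (1), and we take $\mu_*=0$.

Orthonormalizing the rows of $\Phi$ leaves $T$ unchanged and shifts $F$ by a constant. Both are thus averages over a compact set of matrices, and are real analytic on the connected set $\{\Sigma\succ0\}$. Section II and Theorem 1 carry over, with analyticity in place of rationality.

This limit describes large finite collections. For independent samples, the uniform law of large numbers gives almost sure $C^1$ convergence of $T$ and $F$ on compact sets as $I\to\infty$. By the bounds in the proof of Proposition 1, orbits started in a fixed compact set stay in a common compact set for all large $I$. The spectral radius is continuous, so their stable limits approach the set of stable fixed points studied below. Conversely, attracting fixed points persist for large $I$, by the implicit function theorem.

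### A. Recovery of the Principal Axes

Let $\Psi(\Sigma)=ER\succ0$. Then $\Psi(O\Sigma O^\top)=O\Psi(\Sigma)O^\top$ for orthogonal $O$, and
$$F(\theta)=(\text{a function of the eigenvalues of }\Sigma)+\operatorname{Tr}(\Sigma_*\Psi)+\mu^\top\Psi\mu .\tag{10}$$
Every fixed point therefore has $\mu=0$. Moreover, $P$ is an orthogonal projector of rank $M$, and $u=P\Sigma^{-1/2}x$.

The following elementary fact will be used twice. If $g(s)$ is differentiable, convex, and symmetric in $s_i$ and $s_j$, then
$$(s_i-s_j)(\partial_ig-\partial_jg)\ge0.\tag{11}$$
The inequality is strict if $s_i\ne s_j$ and $g$ is strictly convex along the segment that exchanges them.

For diagonal $\Sigma$, sign symmetry of the columns $\phi_i$ of $\Phi$ gives $\Psi=\operatorname{diag}(\psi_i)$, with $\psi_i=\partial_iE\log\det W$. Apply (11) to $-E\log\det W$. Strict convexity holds because $\phi_i\phi_i^\top\neq\phi_j\phi_j^\top$ almost surely. Together with symmetry, this gives
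$$s_i>s_j\iff\psi_i<\psi_j .\tag{12}$$

**Theorem 2.** *At every stable fixed point, every orthonormal eigenbasis of $\Sigma$, sorted by decreasing eigenvalue, is a PCA basis of $\Sigma_*$, sorted by decreasing eigenvalue.*

*Proof.* Stationarity of (10) under rotations of $\Sigma$ says that $\Sigma_*$ commutes with $\Psi$. By (12), $\Psi$ and $\Sigma$ have the same eigenspaces. So there is a common eigenbasis; let $\lambda_i$ denote for now the diagonal entries of $\Sigma_*$ in it.

Rotating $\Sigma$ by an angle $\omega$ in the $(i,j)$ plane changes $F$ by $-(\lambda_i-\lambda_j)(\psi_i-\psi_j)\sin^2\omega$. The Hessian is positive semidefinite, so $s_i>s_j$ implies $\lambda_i\ge\lambda_j$.

It remains to show that $s_i=s_j$ implies $\lambda_i=\lambda_j$. Put
$$a_j=\lambda_j/s_j,\qquad p_j=EP_{jj}=s_j\psi_j,\qquad c_{ij}=EP_{ij}^2 .$$
The diagonal of (2) reads
$$1-\frac{\varepsilon}{s_i}=\sum_ma_mc_{im}+\beta(1-p_i).\tag{13}$$
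If $s_i=s_j$ with $i\neq j$, the law of $P$ is invariant under exchanging $i$ and $j$. Subtracting the two equations gives $(a_i-a_j)(c_{ii}-c_{ij})=0$. Since $P_{ij}^2\le P_{ii}P_{jj}$,
$$2(c_{ii}-c_{ij})\ge E(P_{ii}-P_{jj})^2 .$$
The right side is positive, because the law of $P$ has full support among projectors of rank $M$. ∎

For the first iterate from $\Sigma=\mathrm{Id}$, preservation of the principal axes was observed by Qi and Hughes [16]. Theorem 2 shows that the algorithm finds these axes from almost every initialization.

### B. Tightness of the Rank Bound

**Theorem 3.** *Let $M<k\le N$ and $n=k-M$.*

(a) *Suppose that $D_\beta(k)<0$ and that $\Sigma_*$ is an orthogonal projector of rank $k$. For all small $\varepsilon>0$ there is an attracting fixed point, with $s_k\to M/(k-\beta n)>0$ as $\varepsilon\to0$.*

(b) *If $D_\beta(k)>0$ and $N=k$, white signals of suitable variance give attracting fixed points with $s_k$ arbitrarily close to the right side of (6).*

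For $\beta=0$ and $M\ge2$, part (a) applies to every $k\le N$ from $M+1$ to $2M$.

*Proof.* At a fixed point $E[u\,|\,\Phi]=0$, so $h$ and $H$ decouple in (4). The Jacobian acts on $h$ by $EQ\prec\mathrm{Id}$. Only $H$ needs to be examined.

First let $N=k$ and $\Sigma_*=\lambda\,\mathrm{Id}$, allowing $\varepsilon=0$. Then $\Sigma=s\,\mathrm{Id}$ is fixed for
$$s=\frac{k\varepsilon+\lambda M}{k-\beta n}.$$
Here $Q$ is a projector of rank $n$ and $Qu=0$, so (9) holds with equality. By rotation invariance, the Jacobian acts by one scalar on the multiples of $\mathrm{Id}$ and by another on the traceless matrices. The first is $\beta n/k<1$. By (9), the second is less than 1 exactly when $D_\beta(k)<2nk\varepsilon/s$.

This proves (a) for $N=k$. It also proves (b): since $D_\beta(k)<2n(k-\beta n)$, the right side of (6) lies inside the range covered by $s$ as $\lambda>0$ varies.

Now let $k<N$, and let $\Sigma_*=A$ be the projector. By symmetry, $T$ preserves the family $\Sigma=sA+t(\mathrm{Id}-A)$. As $t/s\to0$, the projector $P$ tends almost surely to the projector $P_0$ onto the range of $A\Phi^\top$. Also, $u=Px/\sqrt s$. By dominated convergence, as $\varepsilon\to0$ the iteration in the coordinates $(s,t/\varepsilon)$ converges locally uniformly to the contraction
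$$(s,z)\mapsto\big((M+\beta ns)/k,\;1+\beta z\big).$$
Brouwer's theorem, applied on small squares, gives fixed points with $s\to M/(k-\beta n)$ and $t/\varepsilon\to1/(1-\beta)$.

The Jacobian at these points commutes with conjugation by $2A-\mathrm{Id}$. It therefore preserves the block-diagonal and the off-diagonal matrices. For $H=H_1\oplus H_2$, dominated convergence gives
$$q(0,H)\to q_0(H_1)+\beta\|H_2\|_F^2,$$
where $q_0$ is the form of the white case in dimension $k$ with $\varepsilon=0$. All eigenvalues of this limit are less than 1.

Off-diagonal perturbations are tangent to the curves $e^{\omega X}\Sigma e^{-\omega X}$, with $X$ antisymmetric and off-diagonal. By (10), along such a curve $F$ is a constant plus
$$(\psi_N-\psi_1)\,\|Ae^{\omega X}(\mathrm{Id}-A)\|_F^2 .$$
By (12), its second derivative at $\omega=0$ is positive for $X\ne0$. Lemma 1(iii) shows that the remaining eigenvalues are also less than 1. ∎

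## V. Performance Bounds for the Learned Decoder

Keep the setting of Section IV, with $\beta=0$ and $M\ge2$. The error of the learned decoder is $\mathrm{MSE}=E\|x-\tilde x\|^2$, and the best $k$-term linear approximation error is $\tau_k=\sum_{m>k}\lambda_m$. At a stable fixed point, Theorem 2 allows $\Sigma$ and $\Sigma_*$ to be taken diagonal and sorted.

Three standard facts about an $a\times b$ standard Gaussian matrix $G$, with $a<b$, will be used; see [6, Section 10 and Appendix A]. Here $G^\dagger$ is the pseudoinverse.

- (G1) $E(GG^\top)^{-1}=\mathrm{Id}/(b-a-1)$ if $b\ge a+2$. The expected trace is infinite if $b=a+1$.
- (G2) For $a\ge2$ and $t\ge1$, $\Pr\{\|G^\dagger\|\ge \mathrm e\,t\sqrt b/(b-a+1)\}\le t^{-(b-a+1)}$.
- (G3) For any $a,b$ and $t\ge0$, $\Pr\{\|G\|\ge\sqrt a+\sqrt b+t\}\le \mathrm e^{-t^2/2}$.

Let $\Pi$ be the orthogonal projector onto the row space of $\Phi$. Whenever $\Sigma\succeq\varepsilon\,\mathrm{Id}$,
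$$R\preceq\Pi/\varepsilon,\qquad\text{and hence}\qquad\psi_j\le M/(N\varepsilon).\tag{14}$$

### A. Instance Optimality with a Floor

**Theorem 4.** *There is an absolute constant $C$ such that, if $1\le k\le M/16$ and $\varepsilon\ge16\tau_k/N$, every stable fixed point satisfies*
$$\mathrm{MSE}\le CN^2\varepsilon/M .$$
*In particular, with $\varepsilon=16\tau_k/N>0$, from almost every initialization MAP-EM converges to a decoder with $\mathrm{MSE}\le16\,C\,(N/M)\,\tau_k$.*

At a fixed sampling rate, this is the MSE instance optimality of [21], now for a learned model. The proof shows that fewer than $M/2$ learned eigenvalues exceed $2\varepsilon$, and then uses a null space argument. It needs two estimates for the quantities in (13).

**Lemma 2.** *Let $\Sigma=\operatorname{diag}(s_m)\succ0$ be sorted, and let $S_i=\sum_{m\ge i}s_m$. For $j<i<M$,*
$$c_{ij}\le\frac{p_js_i}{S_i},\qquad \frac1{p_j}\le1+\frac{S_i}{(M-i)s_j}.\tag{15}$$

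*Proof.* The function $\psi_j=E\phi_j^\top W^{-1}\phi_j$ is convex in $s$ and symmetric in the variables other than $s_j$, and $\partial_m\psi_j=-ER_{mj}^2$. By (11) and symmetry, $ER_{mj}^2\ge ER_{ij}^2$ for $m\ge i$. Since $P^2=P$,
$$p_j=\sum_mc_{mj}\ge\sum_{m\ge i}s_ms_j\,ER_{ij}^2=\frac{S_i}{s_i}\,c_{ij}.$$

Let $g^\top$ be the $j$th row of $[\phi_1,\dots,\phi_{i-1}]^\dagger$. Then $g^\top\phi_m=\delta_{jm}$ for $m<i$, and $g$ is independent of the other columns. By (G1), $E\|g\|^2=1/(M-i)$, so
$$Eg^\top Wg=s_j+\frac{S_i}{M-i}.$$
The Cauchy–Schwarz inequality gives $R_{jj}\ge1/(g^\top Wg)$, and Jensen's inequality gives the second bound. ∎

*Proof of Theorem 4.* Let $\ell=\lfloor M/2\rfloor$. By (13), $a_jc_{jj}\le1$. Since $c_{jj}\ge p_j^2$, this gives $a_j\le p_j^{-2}$. For $j\le k<i\le\ell$, the two bounds (15) yield
$$a_jc_{ij}\le\frac{c_{ij}}{p_j}\Big(1+\frac{S_i}{(M-i)s_j}\Big)\le\frac{c_{ij}}{p_j}+\frac{s_i}{(M-i)s_j}\le\frac{c_{ij}}{p_j}+\frac2M .$$
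Sum (13) over $k<i\le\ell$. Each index $j\le k$ contributes at most 2 to the right side. Each index $j>k$ contributes at most $a_jp_j=\lambda_j\psi_j$. By (14),
$$(\ell-k)\Big(1-\frac\varepsilon{s_\ell}\Big)\le2k+\frac{M\tau_k}{N\varepsilon}\le\frac{3M}{16}.$$
Since $M\ge16$, we have $\ell-k\ge13M/32$. Hence $s_\ell\le2\varepsilon$.

Next consider $Y=E[\|u\|^2\,|\,\Phi]=\sum_ja_jP_{jj}$. For $j\le k$, (15) with $i=j+1$ gives $1/p_j\le3N/M$. Also, $a_j\|P_{jj}\|_{L^2}=a_j\sqrt{c_{jj}}\le1/p_j$. For $j>k$, use $P_{jj}\le1$ and $a_j\le\lambda_j/\varepsilon$. It follows that
$$\|Y\|_{L^2}\le\frac{3kN}M+\frac{\tau_k}\varepsilon\le\frac N4 .$$

Split vectors and $\Phi=[\Phi_1,\Phi_2]$ after coordinate $\ell$. The error $\eta=x-\tilde x$ lies in the null space of $\Phi$, so $\eta_1=-\Phi_1^\dagger\Phi_2\eta_2$. Since $\|\tilde x_2\|^2\le2\varepsilon\|u\|^2$,
$$\mathrm{MSE}\le E\Big[\big(1+\|\Phi_1^\dagger\|^2\|\Phi_2\|^2\big)\big(2\tau_k+4\varepsilon Y\big)\Big].$$
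The first factor has $L^2$ norm $\mathcal O(N/M)$, by (G2), (G3) and independence. The second has $L^2$ norm at most $2N\varepsilon$. The Cauchy–Schwarz inequality completes the proof. ∎

The factor $N/M$ cannot be removed from Theorem 4.

**Proposition 2.** *There are absolute constants $c,C>0$ with the following property. Let $M\ge16$, $N\ge CM$ and $k=\lfloor M/16\rfloor$. For some $\Sigma_*$, the iteration with $\varepsilon=16\tau_k/N>0$ has a stable fixed point with $\mathrm{MSE}\ge c\,(N/M)\,\tau_k$.*

*Proof.* Let $A$ be an orthogonal projector of rank $k$, and put
$$\Sigma_*=\lambda A+\lambda'(\mathrm{Id}-A),\qquad \lambda=\frac{c_0\varepsilon N^2}{M^2},\qquad\lambda'=\frac{N\varepsilon}{16(N-k)}\le\frac\varepsilon{15}.$$
The constant $c_0$ is chosen below, and $C\ge2$ is then chosen so that $\lambda\ge4\varepsilon$.

On the compact set $K=\{\varepsilon\,\mathrm{Id}\preceq\Sigma\preceq2\varepsilon\,\mathrm{Id}\}$, (14) gives
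$$RAR\preceq\|ARA\|\,R\preceq\varepsilon^{-2}\|A\Pi A\|\,\Pi .$$
For a unit vector $v$, Hölder's inequality with (G2) and (G3) gives
$$E\big[\|A\Pi A\|\,v^\top\Pi v\big]\le E\big[\|\Phi^\dagger\|^4\|\Phi A\|^2\|\Phi v\|^2\big]=\mathcal O(M^2/N^2).$$
For a small absolute $c_0$, it follows that $0\prec E[R\Sigma_*R]\preceq\mathrm{Id}/(8\varepsilon)$. Thus the update $\Sigma^+=\varepsilon\,\mathrm{Id}+\Sigma E[R\Sigma_*R]\Sigma$ maps $K$ into its interior.

By (3), a minimizer of $F(0,\cdot)$ on $K$ is a fixed point, and it is therefore interior. By (10) it is a local minimizer of $F$, so it is stable. At this point $E\tilde x\tilde x^\top\preceq\varepsilon\,\mathrm{Id}$, whence
$$\mathrm{MSE}\ge k(\sqrt\lambda-\sqrt\varepsilon)^2\ge k\lambda/4\ge c\,(N/M)\,\tau_k .\qquad∎$$

### B. Vanishing Floor

The criterion of [21] has no floor. Optimizing it exactly, in the limit of a vanishing floor, destroys the error bound.

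**Theorem 5.** *Fix $M$, $N$ and $\Sigma_*$, and let $\varepsilon\to0$.*

(a) *If $2M<N$, then along any family of stable fixed points,*
$$\liminf\mathrm{MSE}\ge\frac{2M-1}{M-1}\,\tau_{2M}.$$

(b) *If $\tau_{M+1}>0$, then along any family of global minimizers of $F$, $\mathrm{MSE}\to\infty$.*

By (a), if the first $2M$ principal components carry at most half of the energy, then for small $\varepsilon$ every stable decoder is worse than returning the mean.

*Proof.* Suppose that $s_{r+1}\to0$ along stable fixed points, where $M<r<N$. The MSE depends only on the two spectra, so the same diagonalizing coordinates may be used for every $\varepsilon$. Split after coordinate $r$.

Since $E\tilde x\tilde x^\top\preceq\Sigma$, we have $\tilde x_2\to0$ in $L^2$. Pass to a subsequence that realizes the lower limit of the MSE and along which $\eta_2\to x_2$ almost surely. From $\Phi_1\eta_1=-\Phi_2\eta_2$ we get $\|\eta_1\|\ge\|\Phi_1^\dagger\Phi_2\eta_2\|$. Fatou's lemma gives
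$$\liminf\mathrm{MSE}\ge\tau_r\big(1+E\operatorname{Tr}(\Phi_1\Phi_1^\top)^{-1}\big).\tag{16}$$
Related expressions for truncations of a known prior appear in [10]. Theorem 1 allows $r=2M$, and (G1) gives (a).

For (b), global minimizers exist because $F$ is coercive, and they are stable. By (16) and (G1), it suffices to show that $s_{M+2}\to0$.

Let $\gamma=1/(2M+2)$ and $\varepsilon<1$. Test $F$ at $\mu=0$ and the diagonal matrix whose first $M+1$ entries are $\varepsilon^{-\gamma}$ and whose other entries are $\varepsilon$. With $\Phi_1$ the first $M+1$ columns of $\Phi$,
$$y^\top W^{-1}y\le\|x\|^2\min\big\{\varepsilon^\gamma\|\Phi_1^\dagger\|^2\|\Phi\|^2,\ \varepsilon^{-1}\big\}\le\|x\|^2\big(\|\Phi_1^\dagger\|\,\|\Phi\|\big)^{2/(1+\gamma)} .$$
The last step bounds the minimum by a weighted geometric mean. By (G2), $\|\Phi_1^\dagger\|$ has finite moments of all orders below 2, so the right side is integrable by Hölder's inequality. Hence
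$$\min F\le\big(N-M-\tfrac32\big)\log\varepsilon+\mathcal O(1).$$
A minimizer has $\Sigma\succeq\varepsilon\,\mathrm{Id}$, so
$$\min F\ge\log\det\Sigma\ge(M+2)\log s_{M+2}+(N-M-2)\log\varepsilon .$$
Together these give $s_{M+2}^{M+2}=\mathcal O(\sqrt\varepsilon)$. ∎

## VI. Conclusion

A Gaussian model trained on its own MAP reconstructions from $M$ measurements can stably keep at most $2M$ dimensions, and this number is attained. Under Gaussian sensing it still learns the principal axes exactly. A floor of the order of the residual energy per coordinate makes the learned decoder instance optimal at any fixed sampling rate. With a vanishing floor, the optimum of the MAP criterion gives an arbitrarily poor decoder. These results concern the algorithm run to convergence, and do not contradict the good reconstructions reported in [21] after a few iterations.

Several questions remain open. Convergence has been proved only for $\varepsilon>0$, and the statement for mixtures is local. The error bounds concern one Gaussian in the large-sample limit, with a floor that depends on $\tau_k$. Explicit sample sizes, a data-driven floor, and error bounds for early stopping would bring the theory closer to practice.
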